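# TERMINATION AND COMPLEXITY OF THE FEASIBLE TRUST-REGION METHOD FOR Z-EIGENVALUES OF SYMMETRIC TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The feasible trust-region method of Hao, Cui and Dai stops when its trial step has length at most $\epsilon$. We ask whether this ever happens, assuming exact arithmetic, exact subproblem solutions and a positive acceptance threshold. For every symmetric tensor of order three and every initial point with value $\lambda_0>0$, the method stops within $O(\epsilon^{-4}\ln(\lambda_{\max}/\lambda_0)+\ln(2/\epsilon))$ iterations. The constant depends on neither the tensor nor its dimension, and no nondegeneracy is assumed. The bound is attained, up to logarithmic factors, by tensors of dimension $O(\ln^2(1/\epsilon))$. The same tensors show that the classical inverse-square bound for reaching a small gradient is sharp, up to logarithmic factors, for cubic forms on the sphere. In every order $m\ge4$, with the standard parameters and $\epsilon<1/2$, there are a tensor and an open set of initial points with $\lambda_0>0$ for which the method never stops.

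**Key words:** *symmetric tensor, Z-eigenvalue, feasible trust-region, finite termination, iteration complexity*

**Mathematics Subject Classification:** *15A18, 15A69, 90C55, 90C60*

## 1 Introduction

Z-eigenvalues were introduced by Qi [13] and Lim [10]. The extreme ones determine the best rank-one approximation of a symmetric tensor and decide whether a form of even degree is positive definite.

Let $\mathcal A$ be a real symmetric tensor of order $m\ge3$ and dimension $n$, regarded as a symmetric multilinear form. We write $\mathcal Ax^m$, $\mathcal Ax^{m-1}$ and $\mathcal Ax^{m-2}$ for the scalar, vector and matrix obtained by contracting it with $x$. A unit vector $x$ with $\mathcal Ax^{m-1}=\lambda x$ is a Z-eigenvector with Z-eigenvalue $\lambda$. The largest Z-eigenvalue is
$$\lambda_{\max}=\max\{\mathcal Ax^m:\ \|x\|=1\}.\tag{1.1}$$

Several local methods are available for (1.1). Kolda and Mayo [9] introduced the shifted power method. For even order and a sufficiently large shift, Kileel and Pereira [8] proved that its iterates always converge. The Newton methods of Jaffe, Weiss and Nadler [6] converge quadratically near nondegenerate eigenvectors.

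Hao, Cui and Dai [4] proposed the feasible trust-region (FTR) method, a Riemannian trust-region method [1] with the true Hessian and exact subproblem solutions. They proved that the gradients tend to zero and that convergence is quadratic near a nondegenerate maximizer. Their algorithm, however, stops when the *step* is short. This is certain to happen if the iterates approach a nondegenerate maximizer, and generic tensors have only nondegenerate eigenvectors [5]. That argument gives no uniform bound, and it does not cover the remaining tensors.

The general theory does not settle the matter either. Boumal, Absil and Cartis [2] showed that Riemannian trust-region methods reach a gradient norm $\epsilon_g$ in $O(\epsilon_g^{-2})$ iterations, but a small gradient does not force a short step. Rebjock and Boumal [14, 15] observed that, near non-isolated optimizers, an arbitrarily small Hessian eigenvalue of the wrong sign sends the exact step to the trust-region boundary. They obtained convergence results for inexact steps under a Polyak–Łojasiewicz condition.

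In this paper, we ask for which orders the unmodified FTR method must stop, and how soon. Under the conventions of Section 2, the answer has three parts.

1. In order three, if $\lambda_0=\mathcal Ax_0^3>0$, the method stops within $O(\epsilon^{-4}\ln(\lambda_{\max}/\lambda_0)+\ln(2/\epsilon))$ iterations (Theorem 3.2). The sign condition cannot be dropped, but replacing $x_0$ by $-x_0$ makes a negative $\lambda_0$ positive.
2. The exponent four is optimal. On the tensors that show this, reaching a gradient norm $\epsilon_g$ takes $\epsilon_g^{-2}$ iterations up to logarithmic factors (Theorem 3.7).
3. In every order $m\ge4$, with the parameters of [4] and $\epsilon<1/2$, the method can run forever from an open set of initial points with $\lambda_0>0$ (Theorem 4.5).

The slow examples for Newton's method due to Cartis, Gould and Toint [3] are piecewise polynomials that interpolate a prescribed sequence of iterates. Ours is a single cubic form for each tolerance. It borrows the frequency doubling of Nesterov's Chebyshev–Rosenbrock function (see [7]) and his use of auxiliary variables to turn a quartic into a cubic [12]. The third result starts from the observation of Rebjock and Boumal and shows that the boundary steps can persist forever, even among isolated local maximizers.

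Section 2 recalls the method. Section 3 proves the upper and lower bounds in order three. Section 4 gives the examples of non-termination, and Section 5 concludes.

## 2 The Feasible Trust-Region Method

Put $r(x)=x/\|x\|$ and $F(x)=\mathcal Ax^m/\|x\|^m$. For a unit vector $x$ with $\lambda=F(x)$, define
$$g(x)=\mathcal Ax^{m-1}-\lambda x,\qquad W(x)=(m-1)\mathcal Ax^{m-2}-\lambda I,$$
$$M_x(d)=g(x)^{T}d+\tfrac12d^{T}W(x)d.$$
Then $F(x+d)=\lambda+mM_x(d)+O(\|d\|^3)$ for $d\perp x$. The subproblem is
$$P(x,\Delta)=\max\{M_x(d):\ d\perp x,\ \|d\|\le\Delta\}.\tag{2.1}$$
A subscript $k$ denotes evaluation at $(x_k,\Delta_k)$.

**Algorithm 1** (the FTR method [4])

**Step 0.** Choose a unit vector $x_0$, a radius $\Delta_0$, a tolerance $\epsilon$ and thresholds $\sigma_0,\sigma_1,\sigma_2$. Put $k=0$.

**Step 1.** Find a global solution $d_k$ of (2.1). Stop if $\|d_k\|\le\epsilon$.

**Step 2.** Compute $\rho_k=(F(x_k+d_k)-\lambda_k)/(mP_k)$.

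**Step 3.** Let $\Delta_{k+1}$ be $\Delta_k/4$ if $\rho_k\le\sigma_1$, $\min(2,2\Delta_k)$ if $\rho_k>\sigma_2$, and $\Delta_k$ otherwise.

**Step 4.** If $\rho_k\ge\sigma_0$, accept the step and put $x_{k+1}=r(x_k+d_k)$. Otherwise put $x_{k+1}=x_k$. Increase $k$ and return to Step 1.

Throughout, arithmetic is exact, $0<\sigma_0<\sigma_1<\sigma_2$, $\sigma_1<1$ and $0<\Delta_0\le2$. We take $d_k=0$ if $P_k=0$. Otherwise any global solution may be used. The *standard parameters* are those of the experiments in [4]:
$$\sigma_0=0.1,\quad\sigma_1=0.25,\quad\sigma_2=0.75,\quad\Delta_0=2.$$

A solution $d$ of (2.1) has a multiplier $\mu\ge0$, which is zero if $\|d\|<\Delta$, such that $g+Wd-\mu d$ is parallel to $x$ and $\mu I-W$ is positive semidefinite on $x^\perp$ [11]. Consequently,
$$g^Td\ge0,\qquad P=\tfrac12g^Td+\tfrac12\mu\|d\|^2=\mu\|d\|^2-\tfrac12d^TWd.\tag{2.2}$$
Moreover, $\|d\|=\Delta$ whenever $M_x$ is not concave on $x^\perp$.

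We also use Lemma 3.3 and Theorem 3.5 of [4]. They state that
$$P\ge\tfrac12\|g\|\min(\Delta,\|g\|/\|W\|),\tag{2.3}$$
and that $g_k\to0$ along every infinite run.

## 3 Complexity Analysis

In this section $m=3$.

### 3.1 Finite termination

A binary cubic is determined by its values and first derivatives at two points of the unit circle. The models at the two ends of a step are therefore linked. As a result, a long step that gains little is always followed by a model that predicts a substantial gain.

**Lemma 3.1.** *Let $\lambda=F(x)>0$, and let $d$ solve (2.1) with $0<\ell=\|d\|\le2$. Put $y=r(x+d)$ and suppose that*
$$0\le F(y)-\lambda\le\lambda\ell^4/94.$$
*Then, for every $\Delta'>0$,*
$$\|g(y)\|\ge\frac{\lambda\ell^3}{94},\qquad P(y,\Delta')\ge\frac{\lambda\ell^3}{188}\min\Big(\frac{\ell}{22},\Delta'\Big).\tag{3.1}$$

*Proof.* Put $q=\sqrt{1+\ell^2}$, $\lambda'=F(y)$ and $D=\lambda'-\lambda$. The vector $d'=qx-y$ is orthogonal to $y$ and has length $\ell$. We have $y=(x+d)/q$ and $x=(y+d')/q$. Write
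$$a=g(x)^Td,\quad b=d^TW(x)d,\quad a'=g(y)^Td',\quad b'=d'^TW(y)d'.$$
Expanding $\mathcal A(x,y,y)$ about $y$ and about $x$ gives
$$q(\lambda'+a')=\lambda(1+\ell^2/2)+2a+b/2.$$
The same identity holds with $x$ and $y$ exchanged. With $\chi=1+\ell^2/2-q=(q-1)^2/2$, the two identities become
$$qa'=\chi\lambda-qD+2a+b/2,\qquad b'/2=qa-\chi\lambda'-qD-2a'.\tag{3.2}$$

Since $q\le\sqrt5$, we have $\chi\le q$ and
$$\frac\chi q=\frac{\ell^4}{2q(q+1)^2}\ge\frac{\ell^4}{47}.$$
The hypothesis therefore gives $D\le\chi\lambda/(2q)\le\lambda/2$. By (2.2), both $a$ and $a+b/2$ are nonnegative. The first identity in (3.2) now yields
$$a'\ge\frac{\chi\lambda}{2q}\ge\frac{\lambda\ell^4}{94},$$
which proves the gradient bound.

Next, $\chi\lambda'+qD\le2\chi\lambda\le4qa'\le9a'$, so the second identity yields $b'/2\ge-11a'$. Hence
$$M_y(\tau d')\ge a'\tau(1-11\tau)\ge a'\tau/2\qquad(0\le\tau\le1/22).$$
Taking $\tau=\min(1/22,\Delta'/\ell)$ finishes the proof. □

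**Theorem 3.2.** *Let $\mathcal A$ be any symmetric tensor of order three. Suppose that $\lambda_0>0$ and $0<\epsilon\le1$. Then Algorithm 1 stops at an index no larger than*
$$\frac{4203}{\sigma_0\epsilon^4}\ln\frac{\lambda_{\max}}{\lambda_0}+\log_4\frac1\epsilon+3.\tag{3.3}$$

*Proof.* Suppose that iterations $0,\dots,N-1$ do not stop, and let $S$ of them be accepted. In all of them $\Delta_k\ge\|d_k\|>\epsilon$.

Consider two successive accepted steps, the first taken from a point with value $\lambda$. If the first gains more than $\lambda\epsilon^4/94$, so does the pair. Otherwise Lemma 3.1 applies. Rejected steps do not move the iterate, so the second accepted step gains at least
$$3\sigma_0\cdot\frac{\lambda\epsilon^4}{188\cdot22}\ge u\lambda,\qquad u=\frac{\sigma_0\epsilon^4}{1400}.$$
In both cases the pair multiplies the value by at least $1+u$. Thus $(1+u)^{\lfloor S/2\rfloor}\le\lambda_{\max}/\lambda_0$. Using $\ln(1+u)\ge u/(1+u)$, we get
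$$S\le1+\frac{2802}{\sigma_0\epsilon^4}\ln\frac{\lambda_{\max}}{\lambda_0}.$$

Let $U$ be the number of rejections among iterations $0,\dots,N-2$. A rejection divides the radius by four, and an acceptance at most doubles it. Hence $\epsilon<\Delta_{N-1}\le2^{S+1}4^{-U}$. It follows that
$$N\le S+U+1\le\tfrac32(S+1)+\log_4(1/\epsilon),$$
which gives (3.3). □

**Corollary 3.3.** *Let $m=3$, $\lambda_0>0$ and $\epsilon=0$. Along any infinite run, $\|x_{k+1}-x_k\|\to0$. If some cluster point is an isolated Z-eigenvector, degenerate or not, then the whole sequence converges to it.*

*Proof.* For an accepted step, Lemma 3.1 gives
$$\lambda_0\|d_k\|^4\le94\max(\lambda_{k+1}-\lambda_k,\ 2\|g_{k+1}\|),$$
and the right side tends to zero. A bounded sequence with vanishing increments has a connected cluster set. Here that set consists of Z-eigenvectors, so it is a single point if it contains an isolated one. □

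### 3.2 Sharpness of the bound

We construct a cubic form with an exponentially long, curved ridge of very small slope.

Let $J$ be a large integer. In this subsection $a\lesssim b$ means that $a\le J^Cb$ for all large $J$, with $C$ depending only on the thresholds $\sigma_i$. The symbols $\gtrsim$, $\asymp$ and $O(\cdot)$ are used in the same sense. Put
$$\alpha=2^{1-J},\qquad\delta=\alpha^{1/3}.$$
Every positive power of $\delta$ is eventually smaller than any fixed power of $1/J$.

For $z=(z_0,z_1,\dots,z_J)\in\mathbb R\times\mathbb C^J=\mathbb R^{2J+1}$, consider the equations
$$|z_j|^2-z_0^2=0\quad(1\le j\le J),\qquad z_j^2-z_0z_{j+1}=0\quad(1\le j<J).\tag{3.4}$$
They have the form $T(zz^T)=0$, where $T$ is a linear map on real symmetric matrices with $\|T\|\lesssim1$. Equip $\mathcal Y=\ker T$ with the Frobenius norm. On the Euclidean space of pairs $x=(z,Y)\in\mathbb R^{2J+1}\times\mathcal Y$, define
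$$\mathcal Ax^3=z^TYz-\eta\|x\|^2\operatorname{Re}z_1,\tag{3.5}$$
where $\eta>0$ is chosen below. The dimension is at most $(2J+1)(J+2)$.

Let $R_t$ fix $z_0$, multiply $z_j$ by $\exp(i2^{j-J}t)$ for $j\ge1$, and conjugate $Y$ by the same rotation. This rotation multiplies each left side of (3.4) by a number of modulus one, so it preserves $\mathcal Y$. It also preserves $z^TYz$. Write $R_t=e^{tK}$, where $K$ is skew-symmetric and $\|K\|\le2$.

Put $e=(1,\dots,1)/\sqrt{J+1}\in\mathbb R\times\mathbb C^J$ and
$$p=\big(\sqrt{2/3}\,e,\ ee^T/\sqrt3\big).$$
Let $\Sigma$ be the great subsphere $\operatorname{Im}z_J=0$. We identify a neighborhood of $p$ in $\Sigma$ with its tangent space by central projection. Let $B$ be the ball of radius $\varrho$ about $p$ in this chart, and set
$$G(t,y)=F(R_ty)\qquad(t\in\mathbb R,\ y\in B).$$
At $x=R_ty$, let $V$ be the image under $R_t$ of the tangent space of $\Sigma$ at $y$.

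**Lemma 3.4.** *One can choose $\varrho\asymp1$ and $\eta\asymp1$, with $\eta\le0.01$, so that the following hold for all $t$ and all $y\in B$.*

*(i) $|z_j(y)-z_j(p)|\le z_j(p)/2$ for every $j$.*

*(ii) $G(t,\cdot)$ is strongly concave on $B$ with modulus $\gtrsim1$, and its maximizer is within $\varrho/2$ of $p$.*

*(iii) $-w^TW(x)w\gtrsim\|w\|^2$ for $w\in V$.*

*Proof.* First let $\eta=0$. On the sphere write $z=\hat z\sin\theta$ and $Y=\hat Y\cos\theta$, with $\hat z$ and $\hat Y$ of norm one. Then
$$z^TYz=\cos\theta\sin^2\theta\,\big(1-\tfrac12\|\hat Y-\hat z\hat z^T\|^2\big).$$
Thus $p$ is a global maximizer, with value $2/\sqrt{27}$. Its Hessian on a variation $(\dot\theta,\dot z,\dot Y)$ of $(\theta,\hat z,\hat Y)$ is
$$-c_1\dot\theta^2-c_2\|Z\|^2,\qquad Z=\dot Y-e\dot z^T-\dot ze^T,$$
where $c_1,c_2>0$ are absolute constants.

Since $T\dot Y=0$, the real components of $-\sqrt{J+1}\,TZ$ include
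$$2(\operatorname{Re}\dot z_j-\dot z_0),\qquad2\operatorname{Im}\dot z_j-\operatorname{Im}\dot z_{j+1}.$$
On $\Sigma$ we have $\operatorname{Im}\dot z_J=0$, so backward substitution bounds all the imaginary parts by $O(\|Z\|)$. The relation $e^T\dot z=0$ does the same for the real parts. Hence $\|\dot z\|\lesssim\|Z\|$, and then $\|\dot Y\|\lesssim\|Z\|$. The Hessian on $\Sigma$ at $p$ is therefore negative definite with modulus $\gtrsim1$.

The derivatives up to order three of both terms of (3.5) are $O(1)$. All the assertions follow by taking first $\varrho$, and then $\eta$, to be a sufficiently high power of $1/J$. □

By (i), and since $t=\arg z_J$ modulo $2\pi$, the map $(t,y)\mapsto R_ty$ is a local diffeomorphism. Its derivative and the inverse of that derivative are $O(1)$. We lift short steps to these coordinates by continuity.

Define the height of the ridge and the deficit below it by
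$$H(t)=\max_{y\in B}G(t,y),\qquad E=H(t)-G(t,y).$$
We have $\partial_tG=\eta\alpha\operatorname{Im}z_1$, so $H$ is $\alpha$-Lipschitz. By (ii), $E\asymp\|\nabla_yG\|^2$. Therefore
$$\sqrt E\lesssim\|g\|\lesssim\gamma,\qquad\text{where }\gamma=\sqrt E+\delta^2.\tag{3.6}$$
Call $(t,y)$ *admissible* if $y\in B$, $|\alpha t-\pi/2|\le\pi/4$ and $E\le\delta^3$. At such a point $1/3\le\lambda\le\lambda_{\max}\le1/2$, and (i) gives $\operatorname{Im}z_1\gtrsim1$.

**Lemma 3.5.** *At an admissible point, put $u=Kx$ and $h=Ku+\|u\|^2x$. Both vectors are orthogonal to $x$, and*
$$\|u\|\asymp1,\quad g^Tu\asymp\delta^3,\quad\|Wu\|\lesssim\gamma,\quad|\mathcal Au^3|\lesssim\gamma,\quad\mathcal A(u,u,h)\gtrsim1.$$

*Proof.* Orthogonality follows from the skew-symmetry of $K$, and $|z_J|\le\|u\|\le2$. Differentiating (3.5) along $R_t$ gives
$$3\mathcal A(Kx,x,x)=\eta\alpha\|x\|^2\operatorname{Im}z_1,$$
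which proves the estimate for $g^Tu$. By polarization, for vectors $a,b,c$ of norm $O(1)$,
$$\mathcal A(Ka,b,c)+\mathcal A(a,Kb,c)+\mathcal A(a,b,Kc)=O(\alpha).$$

The choice $(x,x,c)$ gives $c^TWu=-g^TKc+O(\alpha)$, so $\|Wu\|\lesssim\gamma$. The choice $(x,u,u)$ gives
$$\mathcal Au^3=-(\lambda u+Wu)^TKu+O(\alpha)=O(\gamma).$$
The choice $(u,u,u)$ gives $\mathcal A(u,u,Ku)=O(\alpha)$. Hence $\mathcal A(u,u,h)=\lambda\|u\|^4/2+O(\gamma)\gtrsim1$. □

The next lemma shows that the method follows the ridge with steps of size $\delta$.

**Lemma 3.6.** *There are constants $C_1,C_2$ with the following property for large $J$. Suppose that $x_k$ is admissible and*
$$E_k\le J^{C_1}\delta^4,\qquad\Delta_k\ge J^{-C_2}\delta.\tag{3.7}$$
*Then $\|d_k\|\gtrsim\delta$. The next iterate satisfies $y_{k+1}\in B$, $|t_{k+1}-t_k|\lesssim\delta$ and (3.7). If the step is accepted, then $\|g_{k+1}\|\gtrsim\delta^2$.*

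*Proof.* We drop the index $k$ and write $+$ for $k+1$. Put $\ell=\|d\|$ and decompose $d=au+w$ with $w\in V$, so that $|a|,\|w\|\lesssim\ell$. Lemmas 3.4 and 3.5 give, for some $c\gtrsim1$,
$$g^Td\lesssim\delta^3\ell+\gamma\|w\|,\qquad d^TWd\le O(\gamma\ell^2)-c\|w\|^2.$$
Together with (2.2), these imply
$$P+\|w\|^2\lesssim\gamma^2+\gamma\ell^2+\delta^3\ell,\qquad\|w\|^2\lesssim P+\gamma\ell^2.\tag{3.8}$$
Lemma 3.5 also gives
$$|\mathcal Ad^3|\lesssim\gamma\ell^3+\|w\|\ell^2.\tag{3.9}$$
Finally, expanding $\mathcal A(x+d)^3$ gives the exact identity
$$(1+\ell^2)^{3/2}\big(F(x+d)-\lambda\big)=3P+\mathcal Ad^3-\lambda\psi(\ell),\tag{3.10}$$
where $\psi(\ell)=(1+\ell^2)^{3/2}-1-\frac32\ell^2\asymp\ell^4$ on $[0,2]$.

*The deficit.* Suppose that the step is accepted. The left side of (3.10) is nonnegative, so $\ell^4\lesssim P+\gamma\ell^3+\|w\|\ell^2$. Young's inequality and (3.8) give $\ell^4\lesssim\gamma^2+\gamma\ell^2+\delta^3\ell$.Hence
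$$\ell\lesssim\sqrt\gamma\lesssim E^{1/4}+\delta.\tag{3.11}$$
Both $\ell$ and the distance from $y$ to the maximizer of $G(t,\cdot)$ are exponentially small. Thus $y_+\in B$ and $|t_+-t|\lesssim\ell$.

Whatever $C_2$ is, for large $J$ we have $\Delta\ge\delta^{4/3}\ge\|g\|$. By (2.3) and (3.6), $\lambda_+-\lambda\ge3\sigma_0P\gtrsim E$. Since $H$ is $\delta^3$-Lipschitz,
$$E_+\le(1-J^{-C})E+J^C\delta^3(E^{1/4}+\delta),$$
with $C$ independent of $C_1$ and $C_2$. Choose $C_1$ so large that $J^{C_1-C}\ge J^C(J^{C_1/4}+1)$. Then the first bound in (3.7) is preserved. It is trivially preserved by a rejection.

From now on $\gamma\asymp\delta^2$, and (3.11) gives $|t_+-t|\lesssim\delta$.

*The radius.* Suppose that $\Delta\le\delta$. Along $u$ the model has slope $\gtrsim\delta^3$ and curvature $O(\delta^2)$. Hence $P\gtrsim\delta^3\Delta$, and (3.8) gives $\|w\|^2\lesssim P$. By (3.9) and (3.10),
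$$|\rho-1|\lesssim\Delta^2+\frac{\delta^2\Delta^3+\sqrt P\,\Delta^2+\Delta^4}{P}\lesssim\frac\Delta\delta.$$
Choose $C_2$ so that $\rho>\sigma_1$ whenever $\Delta\le4J^{-C_2}\delta$. The radius cannot shrink in that range, so the second bound in (3.7) is preserved.

*The step length.* A boundary step has $\ell=\Delta\gtrsim\delta$. An interior step has $\mu=0$, so
$$\delta^3\lesssim g^Tu=-d^TWu\lesssim\delta^2\ell.$$
Again $\ell\gtrsim\delta$.

*The new gradient.* For an accepted step we now know that $\ell\asymp\delta$. By (3.8), $P\lesssim\delta^4$ and $\|w\|\lesssim\delta^2$. Thus $|a|\asymp\delta$. Also $\mu\lesssim\delta^2$ by (2.2), and $\lambda_+-\lambda\lesssim\delta^4$ by (3.10). With $q=\sqrt{1+\ell^2}$, the optimality condition for $d$ gives
$$q^2g_+^Th=\mathcal A(d,d,h)+(\mu+\lambda-q\lambda_+)d^Th=a^2\mathcal A(u,u,h)+O(\delta^3).$$
The right side is $\gtrsim\delta^2$ by Lemma 3.5, and $\|h\|\le4$. □

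**Theorem 3.7.** *Fix the thresholds $\sigma_i$ and let $\Delta_0=2$. There is a constant $C$ such that, for every sufficiently small $\epsilon>0$, some third-order symmetric tensor and some initial point satisfy*
$$n\le C\ln^2(1/\epsilon),\qquad1/3\le\lambda_0\le\lambda_{\max}\le1/2,$$
*and Algorithm 1 produces*
$$\|d_k\|>\epsilon,\qquad\|g_k\|>\epsilon^2\qquad\text{for all }k\le\frac{\epsilon^{-4}}{\ln^C(1/\epsilon)}.$$

*Proof.* Use the tensor (3.5). Start at a point with $\alpha t_0=\pi/2$ and $E_0=\delta^4$, which exists by continuity. By (3.6), $\|g_0\|\gtrsim\delta^2$.

Lemma 3.6 applies inductively until $t_k$ has moved by more than $\pi/(4\alpha)$. This takes $\gtrsim\alpha^{-1}\delta^{-1}=\delta^{-4}$ iterations. For a suitable $C_3$, all these iterations satisfy
$$\|d_k\|\ge\epsilon_J,\qquad\|g_k\|\ge\epsilon_J^2,\qquad\text{where }\epsilon_J=J^{-C_3}\delta.$$

Take the largest $J$ with $\epsilon_J>\epsilon$. Since $\epsilon_{J+1}/\epsilon_J\to2^{-1/3}$, we have $\delta\lesssim\epsilon$. Also, $J$ is at most a constant multiple of $\ln(1/\epsilon)$. The theorem follows. □

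Putting $\epsilon_g=\epsilon^2$ shows that the bound $O(\epsilon_g^{-2})$ of [2] is also attained, up to logarithmic factors, by Algorithm 1 on cubic forms.

## 4 Examples of Non-Termination

The symbol $O(\cdot)$ now has its usual meaning, and the examples use the standard parameters. If $\rho_k>1/4$ whenever $\Delta_k\le1$, then the radius stays in $\{1/2,1,2\}$.

The first example shows that Theorem 3.2 needs its sign condition.

**Example 4.1.** Let $n=3$ and $\mathcal Ax^3=x_1^3$. Suppose that the first coordinate of the iterate is $-\phi$, with $0<\phi<1/\sqrt2$, and that $\Delta\ge1/2$. After a rotation fixing the first axis, $x=(-\phi,\sqrt{1-\phi^2},0)$. In the tangent basis $(\sqrt{1-\phi^2},\phi,0)$, $(0,0,1)$,
$$g=(\phi^2\sqrt{1-\phi^2},0),\qquad W=\operatorname{diag}\big(\phi^3-2\phi(1-\phi^2),\ \phi^3\big).$$
Hence $\mu=\phi^3$ and $\|d\|=\Delta$, and the first coordinate of $x+d$ is $-\phi/2$. By (2.2),
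$$\rho=\frac{1-\frac18(1+\Delta^2)^{-3/2}}{\frac34+\frac32\Delta^2}\ge\frac7{18}\qquad(\Delta\le1).$$
The assumptions therefore persist, and every step has length at least $1/2$.

For higher orders we need to describe the step near a point where $F$ is flat in one direction. Let $p,v$ be orthonormal. Suppose that, for $z\perp p,v$,
$$1-F(p+sv+z)=z^THz+s\,z^TH_1z+C(z)+Q(s,z)+O(\|(s,z)\|^5),\tag{4.1}$$
where $H$ is positive definite, $H_1$ is symmetric, $C$ is a cubic form and $Q$ is a quartic form. For $w=w_0v+z$, define
$$\Pi_w(s)=z^THz+s\,z^TH_1z+s^2\big(z^TH_1H^{-1}H_1z-\tfrac12\partial_s^2Q(w_0,z)\big).$$

**Lemma 4.2.** *Fix $\Delta>0$, and let $w$ range over a compact set on which the coefficient of $s^2$ in $\Pi_w$ is positive. Let $d$ solve (2.1) at $x=r(p+\phi w)$. For small $\phi>0$ we have $\|d\|=\Delta$. Moreover, for some $s\in\{\pm\Delta\}$,*
$$mP/\phi^2=\Pi_w(s)+o(1)=\max_{[-\Delta,\Delta]}\Pi_w+o(1),\tag{4.2}$$
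$$r(x+d)=\frac{p+sv+\phi w_0(v-sp)-\phi sH^{-1}H_1z}{\sqrt{1+\Delta^2}}+o(\phi).\tag{4.3}$$
*The errors are uniform in $w$ as $\phi\to0$.*

*Proof.* Put $\hat x=p+\phi w$. The vectors orthogonal to $\hat x$ have the form
$$\hat d=b-\phi(w^Tb)p,\qquad b=sv+\phi(\zeta-z),\qquad\zeta\perp p,v.$$
The corresponding step is $d=\hat d/\|\hat x\|$. Writing $\Gamma(u)=1-F(p+u)$, we have
$$1-F(x+d)=\Gamma\Big(\phi w+\frac{b+\phi^2(w^Tb)w}{1-\phi w^Tb}\Big).$$
The second-order Taylor polynomial of this expression in $b$ is $1-\lambda-mM_x(d)$.

By (4.1), at the point $\phi w$ we have $\nabla\Gamma=O(\phi)$, $b^T\nabla\Gamma=O(\phi^2)$ and $\nabla^2\Gamma\,b=O(\phi)$. Replacing the fraction by $b$ therefore changes the coefficients of that polynomial, in the variables $(s,\zeta)$, by $O(\phi^3)$. Expanding (4.1), we find that $mM_x(d)/\phi^2$ converges coefficientwise to
$$z^THz-\zeta^TH\zeta-s(2\zeta-z)^TH_1z-\tfrac12s^2\partial_s^2Q(w_0,z).\tag{4.4}$$
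For fixed $s$, this has the unique maximizer $\zeta=-sH^{-1}H_1z$, with value $\Pi_w(s)$. In particular, (4.4) is not concave, so $\|d\|=\Delta$ for small $\phi$.

The constraint keeps $s$ bounded. Since $H$ is positive definite and $P\ge0$, the optimal $\zeta$ is bounded too. The equation $\|d\|=\Delta$ then gives $|s|=\Delta+O(\phi^2)$. Every fixed pair $(s,\zeta)$ with $|s|<\Delta$ is eventually feasible. Hence all limit points of solutions maximize (4.4) on the strip $|s|\le\Delta$.

This proves (4.2), and substitution into $r(\hat x+\hat d)$ proves (4.3). The same argument applies along any convergent sequence of vectors $w$, which gives uniformity. □

**Example 4.3.** For $x=(a,y)\in\mathbb C^2=\mathbb R^4$ and a small fixed $\tau>0$, let
$$\mathcal Ax^4=\|x\|^4-|a|^2|y|^2-\tau\operatorname{Re}(\bar a^2y^2).$$
Then $\lambda_{\max}=1$. The form is invariant under multiplication of $x$ by a complex number of modulus one. At an iterate with small $y\ne0$, we may therefore assume that $a>0$.

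Apply Lemma 4.2 with $p=(1,0)$, $v=(i,0)$, $w_0=0$ and $|z|=1$. Direct expansion gives
$$z^THz=|z|^2+\tau\operatorname{Re}z^2,\qquad z^TH_1z=2\tau\operatorname{Im}z^2,$$
$$\tfrac12\partial_s^2Q(0,z)=-|z|^2-3\tau\operatorname{Re}z^2.$$
Thus $\Pi_w(s)=1+s^2+O(\tau)$ coefficientwise, and $H_1$ is invertible. By (4.3), the $y$-component of the trial point is nonzero and is $O(\tau\phi)$. Consequently,
$$\rho=\frac1{1+\Delta^2}+O(\tau)+o(1)\qquad(\Delta\in\{1/2,1,2\}).$$

Choose $\tau$ small and then $\phi_0$ small. The open set $0<|y|<\phi_0$ is invariant, and $\rho>1/4$ there whenever $\Delta\le1$. Every step has length at least $1/2$, although $\lambda_k\to\lambda_{\max}$.

This example uses a great circle on which $F=1$. An odd function cannot have such a circle, so odd orders need another construction. In the next example the method jumps around a spherical quadrilateral with right angles.

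**Example 4.4.** Put $c=1/\sqrt5$. Choose a basis $p_1,\dots,p_4$ of $\mathbb R^4$ consisting of unit vectors with
$$p_i^Tp_{i+1}=c,\qquad p_i^Tp_{i+2}=c^2,$$
where indices are taken modulo four. Such a basis exists because the Gram matrix has the positive eigenvalues $(1\pm c)^2$ and $1-c^2$. Let $v_i=r(p_{i+1}-cp_i)$. Then
$$r(p_i+2v_i)=p_{i+1},\qquad v_{i+1}\perp p_i,p_{i+1}.\tag{4.5}$$

Define a symmetric fifth-order tensor $\mathcal A_0$ by its values on this basis. We require invariance under the shift $i\mapsto i+1$ and prescribe one value on each of the fourteen orbits of indices.

Table 1: The values $[ijklq]=\mathcal A_0(p_i,p_j,p_k,p_l,p_q)$

| indices | value | indices | value |
|---|---|---|---|
| 11111 | $1$ | 11123 | $2c/5$ |
| 11112 | $c$ | 11124 | $1/5$ |
| 11113 | $1/5$ | 11134 | $2c/5$ |
| 11114 | $c$ | 11223 | $4/25$ |
| 11122 | $2/5$ | 11224 | $2c/5$ |
| 11133 | $0$ | 11233 | $2c/25$ |
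| 11222 | $4c/5$ | 11234 | $3/25$ |

In particular, $[11144]=[11222]$ and $[11244]=[11223]$. With $\beta=(1,c,c^2,c)$ and $\omega=(0,1,c,0)$, the table gives
$$[1111j]=\beta_j,\qquad[112jk]-c[111jk]=(\beta_j\omega_k+\omega_j\beta_k)/5$$
for all $j,k$. These equations and their shifts say that
$$\mathcal A_0p_i^4=p_i,\qquad\mathcal A_0(p_i,p_i,v_i,\cdot,\cdot)=(p_iv_i^T+v_ip_i^T)/4.\tag{4.6}$$

Let $F_0(a)=\mathcal A_0a^5/\|a\|^5$ and $W_0=4\mathcal A_0p_1^3-I$. For $u\perp p_1$,
$$F_0(p_1+u)=1+\tfrac52u^TW_0u+10\mathcal A_0(p_1,p_1,u,u,u)+O(\|u\|^4).$$
By (4.6), the quadratic and cubic terms do not depend on the $v_1$-component of $u$. On the complementary vectors $p_3-c^2p_1$ and $p_4-cp_1$, the form $W_0$ has the matrix
$$\operatorname{diag}\big(-28/25,\ (16c-8)/5\big),$$
which is negative definite. Hence $F_0$ satisfies (4.1) at every $(p_i,v_i)$, with $H_1=0$. Along the flat direction, the table gives
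$$1-F_0(p_i+sv_i)=\tfrac5{16}(13-25c)s^4+O(s^5),\tag{4.7}$$
and the coefficient is positive.

Next choose a shift-invariant cubic form $b$ with
$$b(p_i+sv_i)=\tfrac32-\tfrac14s+\tfrac54s^2+O(s^3).$$
This is possible because it prescribes only the entries with indices $(i,i,i)$, $(i,i,i+1)$ and $(i,i+1,i+1)$, which are all distinct. For $x=(a,y)\in\mathbb R^4\times\mathbb R$, put
$$\mathcal Ax^5=\mathcal A_0a^5+y^2b(a).$$
At $a=p_i+sv_i$, the coefficient of $y^2$ in $1-F$ is
$$\frac{5F_0(a)}{2\|a\|^2}-\frac{b(a)}{\|a\|^5}=1+\frac s4+O(s^3).$$
Thus $F$ satisfies (4.1) with $H=\operatorname{diag}(H_0,1)$ and $H_1=\operatorname{diag}(0,1/4)$, where $H_0$ is positive definite. Also, $Q$ has no $s^2y^2$ term. Eliminating $z$ by the implicit function theorem leaves the leading term (4.7). So each $p_i$ is a strict local maximizer and an isolated Z-eigenvector.

For small $\kappa>0$, consider the open set
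$$\mathcal U=\bigcup_{i=1}^4\big\{r(p_i+\phi\xi,\pm\phi):\ 0<\phi<\phi_0,\ \xi\perp p_i,\ \|\xi\|<\kappa,\ |v_i^T\xi|<\kappa/5\big\}.$$
Let $\Delta=2$ and $w=(\xi,\pm1)$. Coefficientwise,
$$\Pi_w(s)=1+s/4+s^2/16+O(\kappa).$$
Its unique maximizer on $[-2,2]$ is $s=2$, with value $7/4+O(\kappa)$.

By (4.3) and (4.5), the trial point is $r(p_{i+1}+\phi'\xi',\mp\phi')$, where
$$\phi'=\frac{\phi}{2\sqrt5}(1+o(1)),\qquad\xi'=2(v_i^T\xi)(v_i-2p_i)+o(1).$$
Here $\|\xi'\|\le2\kappa/\sqrt5+o(1)$. The right angle in (4.5) gives $v_{i+1}^T\xi'=o(1)$. The ratio is
$$\rho=\frac{1-1/20}{7/4}+O(\kappa)+o(1)=\frac{19}{35}+O(\kappa)+o(1).$$

Choose $\kappa$ small and then $\phi_0$ small. From any point of $\mathcal U$ the step is accepted, the new point lies in $\mathcal U$, and the radius remains two. Every step has length two, and the cluster set is exactly $\{p_1,p_2,p_3,p_4\}$.

**Theorem 4.5.** *Let $m\ge4$, with $n=4$ if $m$ is even and $n=5$ if $m$ is odd. There are a symmetric tensor of order $m$ and dimension $n$, and a nonempty open set of initial points with $\lambda_0>0$, for which Algorithm 1 with the standard parameters and any $\epsilon<1/2$ never stops. For even $m$, the values converge to $\lambda_{\max}$. For odd $m$, the iterates accumulate at four strict local maximizers, each an isolated Z-eigenvector.*

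*Proof.* Multiply the form in Example 4.3 or 4.4 by the appropriate power of $\|x\|^2$. This leaves $F$ and $mM_x$ unchanged, and hence leaves the iterates unchanged. □

Thus Corollary 3.3 fails in order five. In order four, the great circle of Example 4.3 cannot be avoided.

**Proposition 4.6.** *Let $m=4$ and $\epsilon>0$. If Algorithm 1 never stops, then $F$ is identically equal to $\lambda_*=\lim\lambda_k$ on some great circle.*

*Proof.* The radii exceed $\epsilon$, so infinitely many steps are accepted. Along these steps $P_k\to0$. By (2.2), both $g_k^Td_k$ and $d_k^TW_kd_k$ then tend to zero. Take a limit point $(x,d)$ of the accepted pairs. Then $d\perp x$ and $d\ne0$. The polynomial
$$s\mapsto\mathcal A(x+sd)^4-\lambda_*\|x+sd\|^4$$
has a triple zero at $s=0$. Since $\lambda_{k+1}\to\lambda_*$ and $g_{k+1}\to0$, it has a double zero at $s=1$. Its degree is at most four, so it vanishes identically. □

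## 5 Conclusions

Among the orders $m\ge3$, order three is the only one in which the FTR method, with exact steps and the standard parameters, stops for every tensor, every positive tolerance and every initial point of positive value. In that order, for $\lambda_{\max}/\lambda_0\le2$, its worst-case iteration count is $\epsilon^{-4}$ up to logarithmic factors. In higher orders, adding a test on $\|g_k\|$ restores termination, since $g_k\to0$.

Two questions are not settled here. One is whether the logarithmic gap between Theorems 3.2 and 3.7 can be removed. The other is whether, in order three with $\lambda_0>0$, the whole sequence converges without the isolation hypothesis of Corollary 3.3.

## References

[1] P.-A. Absil, C.G. Baker and K.A. Gallivan, Trust-region methods on Riemannian manifolds, *Found. Comput. Math.* 7 (2007) 303–330.

[2] N. Boumal, P.-A. Absil and C. Cartis, Global rates of convergence for nonconvex optimization on manifolds, *IMA J. Numer. Anal.* 39 (2019) 1–33.

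[3] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.* 20 (2010) 2833–2852.

[4] C.-L. Hao, C.-F. Cui and Y.-H. Dai, A feasible trust-region method for calculating extreme Z-eigenvalues of symmetric tensors, *Pac. J. Optim.* 11 (2015) 291–307.

[5] S. Hu, Nondegeneracy of eigenvectors and singular vector tuples of tensors, *Sci. China Math.* 65 (2022) 2483–2492.

[6] A. Jaffe, R. Weiss and B. Nadler, Newton correction methods for computing real eigenpairs of symmetric tensors, *SIAM J. Matrix Anal. Appl.* 39 (2018) 1071–1094.

[7] F. Jarre, On Nesterov's smooth Chebyshev–Rosenbrock function, *Optim. Methods Softw.* 28 (2013) 478–484.

[8] J. Kileel and J.M. Pereira, Subspace power method for symmetric tensor decomposition, arXiv:1912.04007.

[9] T.G. Kolda and J.R. Mayo, Shifted power method for computing tensor eigenpairs, *SIAM J. Matrix Anal. Appl.* 32 (2011) 1095–1124.

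[10] L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, in *Proceedings of IEEE CAMSAP'05*, 2005, pp. 129–132.

[11] J.J. Moré and D.C. Sorensen, Computing a trust region step, *SIAM J. Sci. Statist. Comput.* 4 (1983) 553–572.

[12] Yu. Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71, 2003.

[13] L. Qi, Eigenvalues of a real supersymmetric tensor, *J. Symbolic Comput.* 40 (2005) 1302–1324.

[14] Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

[15] Q. Rebjock and N. Boumal, Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices, arXiv:2311.07404.
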